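# The Sum Theorem for Regular Maximal Monotone Operators with Locally Closed Domain

Claude

*Autonomous unpublished manuscript*

In this note we study sums of maximal monotone operators which are $\mathcal C_1$-regular in the sense of Verona and Verona. Suppose that two such operators on an arbitrary Banach space satisfy the "dom–dom" condition and that one of them has locally closed domain. We prove that their sum is maximal monotone, and is again $\mathcal C_1$-regular. This contains the $\mathcal C_1$ case of the sum theorem of Verona and Verona, where one operator is locally inf bounded and has closed convex domain. We also show that local closedness cannot be omitted: on $c_0$, the sum of a $\mathcal C_1$-regular operator and a subdifferential may fail to be maximal even when the difference of their domains is the whole space.

## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B$. The domain of $T:X\rightrightarrows X^*$ is denoted $D_T$. For a closed convex set $K$, $I_K$ is its indicator function and $N_K=\partial I_K$. We write $\operatorname{cone}(P)=\bigcup_{\lambda>0}\lambda P$ and $[0,\theta]P=\bigcup_{0\le\beta\le\theta}\beta P$. A pair $(x,x^*)$ is *monotonically related* to $T$ if $\langle t^*-x^*,z-x\rangle\ge0$ whenever $t^*\in T(z)$.

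Two operators $T$ and $S$ satisfy the *dom–dom condition* if
$$\operatorname{cone}(\operatorname{co}D_T-\operatorname{co}D_S)\ \text{ is a closed linear subspace of }X. \tag{1.1}$$
Following [10], let $\mathcal C_1(T)$ consist of the closed convex sets $K$ for which $T$ and $N_K$ satisfy (1.1), and let $\mathcal C_0(T)$ consist of those whose interior meets $D_T$. Put
$$L(x,x^*,T)=\max\Big\{0,\ \sup\Big\{\frac{\langle t^*-x^*,x-z\rangle}{\|x-z\|};\ z\ne x,\ t^*\in T(z)\Big\}\Big\}.$$
A maximal monotone operator $T$ is *$\mathcal C_i$-regular* if $L(x,x^*,T+N_K)=\operatorname{dist}(x^*,(T+N_K)(x))$ for all $(x,x^*)$ and all $K\in\mathcal C_i(T)$. An operator $S$ is *locally inf bounded* if $\operatorname{dist}(0,S(\cdot))$ is a locally bounded function on $D_S$.

We shall rely on the following known results.

(i) *If $T$ is $\mathcal C_1$-regular, then $\overline{D_T}$ is convex and $T+N_K$ is maximal monotone for every $K\in\mathcal C_1(T)$* ([9]; Corollary 2.4 in [10]).

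(ii) *A maximal monotone operator $T$ is $\mathcal C_1$-regular if $T+\partial(\lambda\|\cdot-x\|+I_K)$ is maximal monotone for all $\lambda\ge0$, $x\in X$ and $K\in\mathcal C_1(T)$* (Theorem 1 in [9]).

(iii) *The subdifferential of a proper lower semicontinuous convex function is $\mathcal C_1$-regular. It is also maximal monotone locally: if $U$ is open, convex and meets $D_{\partial f}$, $x\in U$, and $x^*\notin\partial f(x)$, then $\langle z^*-x^*,z-x\rangle<0$ for some $z\in U$ and $z^*\in\partial f(z)$* [9].

(iv) *If $K,K'$ are closed and convex and $\operatorname{cone}(K-K')$ is a closed subspace, then $N_{K\cap K'}=N_K+N_{K'}$* [1].

In the next two statements, $F$ is a Banach space continuously embedded in $X$.

(v) *If $P\subseteq F$ and $K\subseteq X$ are closed and convex in the respective spaces and $\operatorname{cone}(P-K)=X$, then $P-K$ is a neighborhood of $0$ in $X$* (the Robinson–Ursescu theorem; see Section 1.3 in [17]).

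(vi) *Let $K\subseteq X$ be closed and convex, with $\operatorname{cone}(F-K)=X$. Every element of $F^*$ normal to $F\cap K$ at $z$ is the restriction of an element of $N_K(z)$. If $g$ is convex and continuous on $F$ and bounded below on $F\cap K$, then $g-x^*$ is bounded below on $F$ for some $x^*\in X^*$* (Fenchel duality; see Section 2.8 in [17]).

Finally, let $\varphi_T(x,x^*)=\sup\{\langle t^*,x-z\rangle+\langle x^*,z\rangle;\ t^*\in T(z)\}$ be the Fitzpatrick function of $T$, and let $Q_T$ be the projection of its domain on $X$.

(vii) *If $T,S$ are maximal monotone, $\operatorname{cone}(Q_T-Q_S)$ is a closed subspace, and $\varphi_{T+S}(x,x^*)\ge\langle x^*,x\rangle$ everywhere, then $T+S$ is maximal monotone* ([11]; Theorem 24.1(b) in [8]).

Rockafellar [6] showed that the sum of two maximal monotone operators on a reflexive space is maximal if $D_T\cap\operatorname{int}D_S\neq\emptyset$. Yang [14] has recently shown that this fails in general Banach spaces (see also Boţ [4]), so assumptions on the operators are unavoidable. Theorem 2.8 of Verona and Verona [10] gives the maximality of $T+S$ when $T$ is $\mathcal C_i$-regular, $S$ is locally inf bounded, $D_S\in\mathcal C_i(T)$ and, for $i=1$, $\overline{\operatorname{co}(D_T)\cap D_S}=\overline{D_T}\cap D_S$. Later work established maximality in the following cases, among others.

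(a) $D_T\cap\operatorname{int}D_S\ne\emptyset$ and $T+N_{\overline{D_S}}$ is maximal monotone locally. Yao proved this first when $D_T\cap\overline{D_S}\subseteq D_S$ [15], and then in general [16]. See also Borwein and Yao [2], [3].

(b) Condition (1.1) holds and both domains are closed and convex (Voisei [11]).

(c) Condition (1.1) holds, and either both operators are strongly representable or both domains have interior points relative to their closed affine hulls (Voisei and Zălinescu [12], [13]).

Together with Corollary 2.10 in [10], (a) removes the restrictions on $S$ when $i=0$. We therefore consider only $i=1$, where no interior points are available.

We shall prove that $T+S$ is maximal monotone and $\mathcal C_1$-regular whenever $T$ and $S$ are $\mathcal C_1$-regular, (1.1) holds, and $D_S$ is open in its closure (Theorem 2.10). In fact, a local form of Yao's inclusion $D_T\cap\overline{D_S}\subseteq D_S$ is enough. We assume no boundedness, and neither domain is required to be closed, to be convex, or to have relative interior points. The regularity of $S$ is automatic if $D_S$ is closed and convex, and it is necessary if the conclusion is to hold for every $T$. In Section 3 we show that, in contrast with the case $i=0$, some hypothesis on the domains beyond (1.1) is needed, even when $S$ is a subdifferential.

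## 2. A sum theorem for locally closed domains

The first lemma reduces maximality to a question about domains.

**Lemma 2.1.** *Let $T,S$ be maximal monotone and satisfy (1.1). If $x\in D_T\cap D_S$ for every pair $(x,x^*)$ monotonically related to $T+S$, then $T+S$ is maximal monotone.*

**Proof.** If $y^*$ is constant on $D_T$, maximality gives $T(z)+\mathbb Ry^*=T(z)$ for $z\in D_T$, so $y^*$ has the same constant value on $Q_T$. Thus $Q_T$ lies between $\operatorname{co}D_T$ and its closed affine hull. The same holds for $S$, so $\operatorname{cone}(Q_T-Q_S)$ is the subspace in (1.1).

If $\varphi_{T+S}(x,x^*)<\langle x^*,x\rangle$, then $(x,x^*)$ is monotonically related to $T+S$. Hence $x\in D_{T+S}$, and taking $z=x$ in the definition of $\varphi_{T+S}$ gives a contradiction. Now apply (vii). □

We shall use the lower semicontinuous convex function of Simons [7],
$$\psi_T(w)=\sup\Big\{\frac{\langle t^*,w-z\rangle}{1+\|z\|};\ t^*\in T(z)\Big\}.$$
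For monotone $T$ it is finite on $\operatorname{co}D_T$. Translating the graph of $T$ by $(x,x^*)$ translates $\operatorname{dom}\psi_T$ by $x$.

If $P,K$ are convex and $c\in P\cap K$, then
$$\begin{aligned}\operatorname{cone}(P-K)&=\operatorname{cone}(P-c)-\operatorname{cone}(K-c),\\ \operatorname{cone}(P\cap K-c)&=\operatorname{cone}(P-c)\cap\operatorname{cone}(K-c).\end{aligned} \tag{2.1}$$
If $\psi$ is lower semicontinuous, convex, and finite on a convex set $R\ni c$, and $\rho>0$, put
$$R_\psi(c,\rho)=\{w\in\overline R;\ \|w-c\|\le\rho,\ \psi(w)\le\psi(c)+1\}.$$
This set is bounded, closed and convex, and it contains an initial part of every segment $[c,w]$ with $w\in R$. Therefore
$$\operatorname{cone}(R-c)\subseteq\operatorname{cone}(R_\psi(c,\rho)-c). \tag{2.2}$$

**Definition 2.2.** Let $T$ be maximal monotone, $Y$ a closed subspace, and $P$ a convex set with $D_T\subseteq P\subseteq\operatorname{dom}\psi_T$. A closed convex set $K$ is *admissible* if $\operatorname{cone}(P-K)=Y$. The pair $(T,P)$ is *$Y$-stable* if $T+N_K$ is maximal monotone for every admissible $K$.

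If $T$ is $\mathcal C_1$-regular, then by (i) the pair $(T,\operatorname{co}D_T)$ is $Y$-stable for every $Y$. By (2.1), if $K$ is admissible and the interior of a closed convex set $V$ meets $P\cap K$, then $K\cap V$ is admissible.

**Lemma 2.3.** *Let $T$ be monotone and $K$ closed and convex, and suppose that $T+N_K$ is maximal monotone.*

(a) *If $p\in K$ and the numbers $\langle t^*,u-p\rangle$, for $u\in K$ and $t^*\in T(u)$, are bounded below, then $p\in\overline{\operatorname{co}}(D_T\cap K)$.*

(b) *Let $K=C\cap V$, where $C,V$ are closed and convex and $C\cap\operatorname{int}V\neq\emptyset$. If $\langle n^*,u\rangle\ge0$ for all $u\in D_T\cap K$ and $n^*\in N_C(u)$, then $D_T\cap V\cap[0,1]C\subseteq C$.*

**Proof.** (a) Otherwise there is $\ell\in X^*$ with $\langle\ell,u-p\rangle\ge1$ on $D_T\cap K$. For large $\lambda$ the pair $(p,-\lambda\ell)$ is monotonically related to $T+N_K$. Thus $p\in D_T\cap K$, a contradiction.

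(b) Let $p=\beta w\in D_T\cap V$, with $w\in C$ and $0\le\beta\le1$. For $u$ and $n^*$ as in the statement,
$$\langle n^*,u-p\rangle=\beta\langle n^*,u-w\rangle+(1-\beta)\langle n^*,u\rangle\ge0.$$
Since $N_K=N_C+N_V$ and $p\in V$, any pair $(p,p^*)$ with $p^*\in T(p)$ is monotonically related to $T+N_K$. Hence $p\in K$. □

**Lemma 2.4.** *Let $(T,P)$ be $Y$-stable, $K$ admissible, and $p\in\overline P\cap K$. Then there exist $u_n\in D_T\cap K$ and $t_n^*\in T(u_n)$ with $u_n\to p$ and $\langle t_n^*,u_n-p\rangle\le0$.*

**Proof.** Choose $c\in P\cap K$. After intersecting $K$ with a large ball, we may assume that $K$ is bounded. Lemma 2.3(a) then gives
$$K\cap\operatorname{dom}\psi_T\subseteq\overline{\operatorname{co}}(D_T\cap K)\subseteq\overline{P\cap K}.$$
By (2.2) and (v), $P_{\psi_T}(c,1)-K$ is a neighborhood of $0$ in $Y$. Take $p_n\in P$ with $p_n\to p$, and write $p-p_n=\tau_n(a_n-k_n)$ with $a_n\in P_{\psi_T}(c,1)$, $k_n\in K$ and $0<\tau_n\to0$. The points
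$$\frac{p+\tau_nk_n}{1+\tau_n}=\frac{p_n+\tau_na_n}{1+\tau_n} \tag{2.3}$$
belong to $K\cap\operatorname{dom}\psi_T$ and converge to $p$. Thus $p\in\overline{P\cap K}$, and each set $K_n=K\cap(p+\frac1nB)$ is admissible.

If $p\in D_T$, take $u_n=p$. Otherwise $(p,0)$ is not monotonically related to $T+N_{K_n}$, so $\langle t_n^*+v_n^*,u_n-p\rangle<0$ for some $u_n\in K_n$, $t_n^*\in T(u_n)$ and $v_n^*\in N_{K_n}(u_n)$. Since $\langle v_n^*,u_n-p\rangle\ge0$, the assertion follows. □

As in [10], we shall test maximality on truncated cones. Ours stop short of their base $W$, which lets us use a bound for $\psi$ on $W$ in place of a bound for the operator.

**Lemma 2.5.** *Let $P,R$ be convex subsets of a closed subspace $Y$ with $\operatorname{cone}(P-R)=Y$. Let $\psi$ be lower semicontinuous, convex, and finite on $R$, let $0\ne x_0\in P\cap R$, and let $\delta>0$. Then there exist a bounded closed convex set $W\subseteq\overline R$, $\theta\in(0,1)$, $\ell\in X^*$ and $M\ge0$ such that the closed convex set $K=[0,\theta]W$ has the following properties:*

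(a) *$\operatorname{cone}(P-K)=Y$, and $\|x_1-x_0\|<\delta$ for some $x_1\in P\cap K$;*

(b) *$\langle\ell,w\rangle\ge1$ and $\psi(w)(1+\|u\|)\le(1-\theta)M$ for all $w\in W$ and $u\in K$.*

**Proof.** Choose $\ell$ with $\langle\ell,x_0\rangle=2$, and $0<\rho<\delta/2$ with $\rho\|\ell\|\le1$. Let $W=R_\psi(x_0,\rho)$. By (2.2), $\operatorname{cone}(P-W)=Y$. We can therefore write $-\varepsilon x_0=a-w$ with $a\in P$, $w\in W$ and $0<\varepsilon\|x_0\|<\delta/2$. Put
$$x_1=\frac{w}{1+\varepsilon}=\frac{a+\varepsilon x_0}{1+\varepsilon},\qquad \theta=\frac12\Big(1+\frac1{1+\varepsilon}\Big).$$
Then $x_1\in P\cap K$ and $\|x_1-x_0\|<\delta$. Moreover $\frac12(x_1+P)\subseteq P$ and $\frac12(x_1+W)\subseteq\theta W$. Hence $\frac12(P-W)\subseteq P-K\subseteq Y$, which proves (a). Since $K$ is bounded and $\psi$ is bounded above on $W$, (b) holds for large $M$. □

**Lemma 2.6.** *Let $(T,P)$ be $Y$-stable, let $S$ be maximal monotone with $\operatorname{cone}(P-\operatorname{co}D_S)=Y$, and put $C=\overline{\operatorname{co}}D_S$. Suppose that $(0,0)$ is monotonically related to $T+S$. Let $V$ be a closed convex set with $D_T\cap C\cap V\subseteq D_S$, and let $x_0\in D_T\cap D_S\cap\operatorname{int}V$. Then*

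(a) *$P$ and $C$ are contained in $Y$;*

(b) *if $0\in V$, then $0\in D_T\cap D_S$;*

(c) *if $0<\sigma<1$ and $\sigma x_0\in\operatorname{int}V$, then $\sigma x_0\in\overline P\cap C$.*

**Proof.** By maximality, $S+N_C=S$. Since $N_C(u)$ is a cone, the assumption on $(0,0)$ implies
$$\langle n^*,u\rangle\ge0\qquad(u\in D_T\cap D_S,\ n^*\in N_C(u)).$$
Both $P-x_0$ and $C-x_0$ lie in $Y$. In particular $Y^\perp\subseteq N_C(x_0)$, so $x_0\in Y$. This proves (a). The set $C\cap V$ is admissible, so Lemma 2.3(b) yields
$$D_T\cap V\cap[0,1]C\subseteq D_T\cap C\cap V\subseteq D_S. \tag{2.4}$$

Assertions (b) and (c) are trivial if $x_0=0$. Otherwise apply Lemma 2.5 with $R=\operatorname{co}D_S$ and $\psi=\psi_S$, taking $\delta$ so small that $x_1\in\operatorname{int}V$. Then $K\cap V$ is admissible.

Let $u=\beta w\in D_T\cap K\cap V$, where $w\in W$ and $0\le\beta\le\theta$. By (2.4) there is $s^*\in S(u)$, and
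$$(1-\beta)\langle s^*,u\rangle=\beta\langle s^*,w-u\rangle\le\beta\psi_S(w)(1+\|u\|)\le\beta(1-\theta)M.$$
Thus $\langle s^*,u\rangle\le\beta M\le M\langle\ell,u\rangle$, and consequently
$$\langle t^*+M\ell,u\rangle\ge0\qquad(u\in K\cap V,\ t^*\in T(u)). \tag{2.5}$$

If $0\in V$, then $(0,-M\ell)$ is monotonically related to $T+N_{K\cap V}$. Hence $0\in D_T$, and (2.4) gives (b).

For (c), take $\delta$ so small that also $\sigma x_1\in V$. Then $\sigma x_1\in K\cap V$. For $u$ and $t^*$ as in (2.5),
$$\langle t^*,u-\sigma x_1\rangle\ge-(1-\sigma)M\langle\ell,u\rangle-\sigma\psi_T(x_1)(1+\|u\|).$$
The right side is bounded below on $K$. By Lemma 2.3(a) and (2.4), $\sigma x_1\in\overline{\operatorname{co}}(D_T\cap K\cap V)\subseteq\overline P\cap C$. Now let $\delta\to0$. □

**Corollary 2.7.**

(a) *A maximal monotone operator $T$ is $\mathcal C_1$-regular if and only if $T+N_K$ is maximal monotone for every $K\in\mathcal C_1(T)$.*

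(b) *Every maximal monotone operator with closed convex domain is $\mathcal C_1$-regular.*

**Proof.** Suppose that all the sums in (a) are maximal, and let $S$ be maximal monotone with $D_S\in\mathcal C_1(T)$. Then $D_T\cap D_S\neq\emptyset$, because $T+N_{D_S}$ is maximal. Any pair monotonically related to $T+S$ can be translated to $(0,0)$. Lemma 2.6(b), with $P=\operatorname{co}D_T$ and $V=X$, and Lemma 2.1 therefore show that $T+S$ is maximal monotone.

Taking $S=\partial(\lambda\|\cdot-x\|+I_K)$ and using (i) and (ii), we obtain (a). For (b), let $D_S$ be closed and convex. Apply the preceding paragraph to $T=N_K$ for each $K\in\mathcal C_1(S)$, and then use (a). □

We can now formulate the hypothesis of the main theorem.

**Definition 2.8.** The set $D_S$ is *locally closed along $D_T$* if every $z\in D_S$ has a neighborhood $V$ such that $D_T\cap\overline{D_S}\cap V\subseteq D_S$.

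This holds for every $T$ if $D_S$ is locally closed, that is, open in $\overline{D_S}$. In particular it holds if $S$ is maximal monotone and locally inf bounded. Indeed, a point $u\in\overline{D_S}$ near $z\in D_S$ is then a limit of points $u_n$ admitting a bounded sequence $u_n^*\in S(u_n)$. By maximality, any $w^*$-cluster point of this sequence belongs to $S(u)$.

**Proposition 2.9.** *Let $(T,P)$ be $Y$-stable, and let $S$ be $\mathcal C_1$-regular with $\operatorname{cone}(P-\operatorname{co}D_S)=Y$. Suppose that $D_S$ is locally closed along $D_T$. If $(x,x^*)$ is monotonically related to $T+S$, then $x\in D_T\cap D_S$.*

**Proof.** We may assume that $(x,x^*)=(0,0)$. Suppose that $0\notin D_T\cap D_S$. Put $A=\overline P$ and $C=\overline{D_S}$. By (i), $C$ is convex, so it is admissible. Also $A\in\mathcal C_1(S)$, so $S+N_A$ is maximal monotone and $D_S\cap A\ne\emptyset$.

By Lemma 2.4, every point of $D_S\cap A$ is a limit of points of $D_T\cap C$. By local closedness these points eventually lie in $D_S$. Thus
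$$\emptyset\ne D_S\cap A\subseteq\overline{D_T\cap D_S}. \tag{2.6}$$
Fix $x_0\in D_T\cap D_S$. Lemma 2.6(a) gives $A,C\subseteq Y$. Apply Lemma 2.5 with $\operatorname{co}D_S$, $P$, $\psi_T$ in place of $P$, $R$, $\psi$. We obtain $W\subseteq A$, $\theta$, $\ell$, $M$, and a set $K=[0,\theta]W\in\mathcal C_1(S)$. The argument rests on three claims, which are proved below.

*Claim I.* If $z\in D_S\cap A$, then $z\neq0$, and $\sigma z\in A\cap C$ for all $\sigma<1$ sufficiently close to $1$.

*Claim II.* $D_S\cap[0,1]A\subseteq A$.

*Claim III.* $\langle s^*+M\ell,z\rangle\ge0$ whenever $z\in K$ and $s^*\in S(z)$.

Since $0\in K$, Claim III shows that $(0,-M\ell)$ is monotonically related to the maximal monotone operator $S+N_K$. Hence $0\in D_S$. Claim II gives $0\in A$, which contradicts Claim I.

*Proof of Claim I.* Let $V$ be a closed ball centered at $z$ with $D_T\cap C\cap V\subseteq D_S$. By (2.6) there are $z_n\in D_T\cap D_S\cap\operatorname{int}V$ converging to $z$. Lemma 2.6(b) shows that $0\notin V$. If $0<\sigma<1$ and $\sigma z\in\operatorname{int}V$, Lemma 2.6(c) gives $\sigma z_n\in A\cap C$ for large $n$. Hence $\sigma z\in A\cap C$.

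*Proof of Claim II.* By Claim I, $\langle n^*,z\rangle\ge0$ for all $z\in D_S\cap A$ and $n^*\in N_A(z)$. Apply Lemma 2.3(b) to $S+N_A$, with $V=X$.

*Proof of Claim III.* Write $z=\beta w$, with $w\in W$ and $0\le\beta\le\theta$. By Claim II, $z\in A$. Let $V$ be as in the proof of Claim I, and choose $\sigma\in(0,1)$ such that $p=\sigma z\in A\cap C\cap\operatorname{int}V$.

We first find $u_n\in D_T\cap C$ and $t_n^*\in T(u_n)$ such that
$$u_n=(1-\tau_n)p+\tau_nk_n,\qquad 0\le\tau_n\to0,\qquad\langle t_n^*,u_n-p\rangle\le0, \tag{2.7}$$
where $(k_n)$ is bounded and $\psi_S(k_n)\le\psi_S(x_0)+1$.

If $p=x_0$, take $u_n=k_n=x_0$ and $\tau_n=0$. Otherwise let $W'=(\operatorname{co}D_S)_{\psi_S}(x_0,\rho)$, where $0<\rho<\|p-x_0\|$. The set $K'=\operatorname{co}(\{p\}\cup W')$ is closed, is contained in $C$, and is admissible by (2.2). Lemma 2.4 provides $u_n=(1-\tau_n)p+\tau_nk_n\to p$, with $k_n\in W'$, and the required $t_n^*$. Since $\|u_n-p\|\ge\tau_n\operatorname{dist}(p,W')$, we have $\tau_n\to0$.

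For large $n$, $u_n\in D_T\cap C\cap V\subseteq D_S$. Choose any $s_n^*\in S(u_n)$. From (2.7),
$$(1-\tau_n)(1-\sigma)u_n=(1-\tau_n)\sigma(z-u_n)+\tau_n(k_n-u_n).$$
The monotonicity of $S$ and the definition of $\psi_S$ give
$$(1-\tau_n)(1-\sigma)\langle s_n^*,u_n\rangle\le(1-\tau_n)\sigma\langle s^*,z-u_n\rangle+\tau_n\psi_S(k_n)(1+\|u_n\|).$$
As $z-u_n\to(1-\sigma)z$, it follows that
$$\limsup\langle s_n^*,u_n\rangle\le\sigma\langle s^*,z\rangle. \tag{2.8}$$
On the other hand, $p=\sigma\beta w\in K$ and
$$(1-\sigma\beta)\langle t_n^*,u_n\rangle=\langle t_n^*,u_n-p\rangle+\sigma\beta\langle t_n^*,w-u_n\rangle\le\sigma\beta\psi_T(w)(1+\|u_n\|).$$
By Lemma 2.5(b),
$$\limsup\langle t_n^*,u_n\rangle\le\sigma\beta M\le\sigma M\langle\ell,z\rangle. \tag{2.9}$$
Since $\langle t_n^*+s_n^*,u_n\rangle\ge0$, adding (2.8) and (2.9) proves the claim. □

**Theorem 2.10.** *Let $T$ and $S$ be $\mathcal C_1$-regular maximal monotone operators on a Banach space $X$ which satisfy (1.1). Assume that $D_S$ is locally closed along $D_T$ (for example, that $D_S$ is locally closed, or that $S$ is locally inf bounded). Then $T+S$ is maximal monotone and $\mathcal C_1$-regular.*

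**Proof.** The operator $H=T+S$ is maximal monotone by Proposition 2.9, with $P=\operatorname{co}D_T$, and Lemma 2.1.

Let $K\in\mathcal C_1(H)$. By Corollary 2.7(a), it remains to show that $H+N_K$ is maximal monotone. Translate so that $0\in K\cap\operatorname{co}D_H$. Let $Y$ be the subspace in (1.1), and let $Y_T,Y_S,Z\subseteq Y$ be the closed linear spans of $D_T,D_S,D_H$. Put
$$K_0=K\cap Z,\qquad P=K_0\cap\operatorname{co}D_T,\qquad T'=T+N_{K_0}.$$

*Claim I.* $Z=Y_T\cap Y_S$.

*Claim II.* $T'$ is maximal monotone, $\operatorname{cone}(P-\operatorname{co}D_S)=Y_S$, and $(T',P)$ is $Y_S$-stable.

Assume these claims for the moment. The closed subspace $\operatorname{cone}(\operatorname{co}D_H-K)$ contains $Z$ and $K$, so it equals $\operatorname{cone}(Z-K)$. By (iv), $N_{K_0}=N_K+N_Z$. Maximality gives $H+N_Z=H$, and hence
$$H+N_K=H+N_{K_0}=T'+S.$$
Since $D_{T'}\subseteq D_T$, Proposition 2.9 applies to $(T',P)$ and $S$. Thus every pair monotonically related to $H+N_K$ has its first component in $D_H\cap K$. Lemma 2.1, applied to $H$ and $N_K$, gives the desired maximality.

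*Proof of Claim I.* Clearly $Z\subseteq Y_T\cap Y_S$. Let $z^*\in Z^\perp$, and fix $x_0\in D_H$, $t_0^*\in T(x_0)$ and $s_0^*\in S(x_0)$. Since $H$ is maximal, for each $n\ge1$ we can write
$$t_0^*+s_0^*+nz^*=t_n^*+s_n^*,\qquad t_n^*\in T(x_0),\ s_n^*\in S(x_0).$$
Put $a_n^*=(t_n^*-t_0^*)/n$, so that $z^*-a_n^*=(s_n^*-s_0^*)/n$. By monotonicity,
$$\limsup\langle a_n^*,p-x_0\rangle\le0,\qquad\limsup\langle z^*-a_n^*,q-x_0\rangle\le0$$
for all $p\in\operatorname{co}D_T$ and $q\in\operatorname{co}D_S$. By (1.1), $(a_n^*)$ is pointwise bounded on $Y$, so its restrictions have a $w^*$-cluster point $a^*\in Y^*$. We have $a^*\le0$ on $D_T-x_0$ and $z^*-a^*\le0$ on $D_S-x_0$.

Let $b^*$ be obtained in the same way from $-z^*$. Then $a^*+b^*\le0$ on $D_T-D_S$, hence on $Y$, so $b^*=-a^*$. It follows that $a^*$ vanishes on $D_T-x_0$ and $z^*-a^*$ vanishes on $D_S-x_0$. These sets have closed spans $Y_T$ and $Y_S$, because $0\in\operatorname{co}D_H$. Therefore $z^*$ vanishes on $Y_T\cap Y_S$.

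*Proof of Claim II.* Let $\mathbf t,\mathbf s,\mathbf h,\mathbf k$ be the cones generated by $\operatorname{co}D_T$, $\operatorname{co}D_S$, $\operatorname{co}D_H$, $K_0$. Then $\mathbf t-\mathbf s=Y$ and $\mathbf h\subseteq\mathbf t\cap\mathbf s$. Also $\mathbf h-\mathbf k=Z$: any vector of $Z$ can be written $\lambda(d-k)$ with $d\in\operatorname{co}D_H$ and $k\in K$, and then necessarily $k\in Z$.

Let $v\in Y_T$ and write $v=t-s$, with $t\in\mathbf t$ and $s\in\mathbf s$. By Claim I, $-s\in Z\subseteq\mathbf t-\mathbf k$. Hence $\mathbf t-\mathbf k=Y_T$. In particular $K_0\in\mathcal C_1(T)$, so $T'$ is maximal monotone.

Let $v\in Y_S$ and again write $v=t-s$. Now $t\in Z$, so $-t=h-k$ with $h\in\mathbf h$ and $k\in\mathbf k$. Then $k=t+h\in\mathbf t\cap\mathbf k$ and $v=k-(s+h)$. By (2.1), $\operatorname{cone}(P-\operatorname{co}D_S)=Y_S$.

Since $\psi_{T'}\le\psi_T$ on $K_0$, we have $D_{T'}\subseteq P\subseteq\operatorname{dom}\psi_{T'}$. Let $K'$ be closed and convex with $\operatorname{cone}(P-K')=Y_S$. Then $\operatorname{cone}(K_0-K')=Y_S$, so (iv) gives $T'+N_{K'}=T+N_{K_0\cap K'}$. It suffices to check that $K_0\cap K'\in\mathcal C_1(T)$.

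Choose $c\in P\cap K'$, and let $\mathbf t_c,\mathbf k_c,\mathbf k'_c$ be the cones generated by $\operatorname{co}D_T-c$, $K_0-c$, $K'-c$. Any $v\in Y_T$ has the form $t-k$ with $t\in\mathbf t_c$ and $k\in\mathbf k_c$. As $-k\in Y_S$, we have $-k=p-k'$ with $p\in\mathbf t_c\cap\mathbf k_c$ and $k'\in\mathbf k_c'$. Then $k'=k+p\in\mathbf k_c\cap\mathbf k_c'$ and $v=(t+p)-k'$. Thus $\operatorname{cone}(\operatorname{co}D_T-K_0\cap K')=Y_T$, as required. □

**Corollary 2.11.** *Let $S$ be a maximal monotone operator with locally closed domain. The following are equivalent:*

(a) *$S$ is $\mathcal C_1$-regular;*

(b) *$T+S$ is maximal monotone for every $\mathcal C_1$-regular $T$ satisfying (1.1);*

(c) *$T+S$ is $\mathcal C_1$-regular for every such $T$.*

*All three hold if $D_S$ is closed and convex.*

**Proof.** Theorem 2.10 shows that (a) implies (c), and (c) implies (b) by definition. Taking $T=N_K$ in (b) gives (a), by Corollary 2.7(a). The last assertion is Corollary 2.7(b). □

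In particular, the case $i=1$ of Theorem 2.8 in [10] holds without local inf boundedness and without the condition $\overline{\operatorname{co}(D_T)\cap D_S}=\overline{D_T}\cap D_S$.

## 3. Regular operators and subdifferentials

We now show that the local closedness assumption cannot be deleted from Theorem 2.10.

Let $X=c_0(\mathbb N^2)\times c_0\times c_0$ with the supremum norm. This space is isometric to $c_0$. We write its points as $z=(y,h,u)$ and denote the second component by $h(z)$. The function $\|h(\cdot)\|_2$, with values in $[0,\infty]$, is lower semicontinuous on $X$.

We use the block maps of Yang [14], which are related to the triangular operator of Gossez [5]:
$$(ra)_n=\sum_ka_{n,k},\qquad(Ga)_{n,k}=a_{n,k}+2\sum_{j>k}a_{n,j}\qquad(a\in\ell_1(\mathbb N^2)).$$
The idea of removing points from a domain by means of a Lipschitz $\ell_2$-valued map which leaves $\ell_1$ is also taken from [14].

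The maps $r:\ell_1(\mathbb N^2)\to\ell_1$ and $G:\ell_1(\mathbb N^2)\to c_0(\mathbb N^2)$ are bounded, and
$$\langle a,Gb\rangle+\langle b,Ga\rangle=2\langle ra,rb\rangle. \tag{3.1}$$
The map $G$ is injective, since $Ga=0$ forces $a_{n,k+1}=-a_{n,k}$. An element of $c_0(\mathbb N^2)$ which annihilates $\ker r$ is constant on each row, and is therefore zero.

Consider the continuously embedded Banach spaces $F\subseteq E\subseteq X$, where
$$F=\{(-Ga,ra,u);\ a\in\ell_1(\mathbb N^2),\ u\in c_0\},\qquad E=c_0(\mathbb N^2)\times\ell_2\times c_0,$$
and $F$ has the norm $\|a\|_1+\|u\|_\infty$. The space $F$ is dense in $E$, hence in $X$. Indeed, suppose that $(b,\eta,u^*)\in E^*$ vanishes on $F$. Then $u^*=0$ and, by (3.1), $Gb$ annihilates $\ker r$. So $b=0$, and then $\eta=0$.

Define $\Lambda:F\to X^*$ by $\Lambda(-Ga,ra,u)=(a,\,2ra,\,(2^{-n}u_n)_n)$. By (3.1),
$$\langle\Lambda z,z\rangle=|z|^2,\qquad\text{where }\ |z|^2=\|h\|_2^2+\sum_n2^{-n}u_n^2 .$$
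For $z\in X$ put
$$\gamma(h)=\sum_n2^{-n}h_n^2,\qquad\xi_n(z)=2^nu_n-\gamma(h),$$
and for $z\in F$ put
$$\chi_n(z)=(1-\|h\|_2)_+\,(1-4^n|\xi_n(z)|)_+ .$$
Both factors take values in $[0,1]$. With respect to the seminorm $|\cdot|$, the first is Lipschitz, and the second is Lipschitz on the set where the first is nonzero. Hence $\chi_n$ is Lipschitz for $|\cdot|$, say with constant $\kappa_n$.

Choose disjointly supported nonnegative vectors $e_n\in\ell_1$ with $\|e_n\|_1=1$ and $\|e_n\|_2\le2^{-n}/(1+\kappa_n)$. Normalized characteristic vectors of long disjoint intervals will do. The map $m=\sum_n\chi_ne_n:F\to\ell_2$ satisfies
$$\|m(z)\|_2\le1,\qquad\|m(z)-m(z')\|_2\le|z-z'|,\qquad\|m(z)\|_1=\sum_n\chi_n(z). \tag{3.2}$$
Define
$$D_T=\{z\in F;\ m(z)\in\ell_1\},\qquad T(z)=\Lambda z+(0,m(z),0).$$
By (3.2), $T$ is monotone. If $z\in F$ and $\|h(z)\|_2\ge1$, then $z\in D_T$ and $T(z)=\Lambda z$. In particular $\operatorname{co}D_T=F$.

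**Proposition 3.1.** *The operator $T$ is maximal monotone and $\mathcal C_1$-regular.*

**Proof.** Let $K\in\mathcal C_1(T)$. Since $F$ is dense, $\operatorname{cone}(F-K)=X$. We shall show that $T+N_K$ is maximal monotone. This suffices, by the case $K=X$ and Corollary 2.7(a).

Fix $c\in F\cap K$, put $K_1=K\cap(c+B)$, and let $B_F$ be the closed unit ball of $F$. By (v), $(c+B_F)-K_1$ is a neighborhood of $0$ in $X$. Using (2.3) with $p_n\in F$ and $a_n\in c+B_F$, we obtain:

$(*)$ Every $p\in X$ is the limit of a sequence in $F$ whose terms lie on segments joining $p$ to points of $K_1$. If $p\in E$, the sequence can be chosen to converge in $E$.

For the second assertion, choose $p_n\to p$ in $E$ and use the right side of (2.3).

By $(*)$, $F\cap K_1$ is dense in $K_1$. It follows that
$$\sup\{\|h(z)\|_2;\ z\in F\cap K_1\}=\infty, \tag{3.3}$$
since otherwise lower semicontinuity would give $K_1\subseteq E$, and hence $X=E$.

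Now let $(x,x^*)$ be monotonically related to $T+N_K$, where $x=(y,h,u)$.

*Step I: $x\in K$.* Suppose not. By $(*)$ there is $x'\in F\setminus K$ on a segment joining $x$ to a point of $K$. Since $K_1$ is bounded, there is $\sigma\in(0,1)$ such that $(1-\sigma)x'+\sigma K_1$ does not meet $K$. By (3.3), choose $z_1\in F\cap K_1$ with $\sigma\|h(z_1)\|_2>2+\|h(x')\|_2$. Put $x''=(1-\sigma)x'+\sigma z_1\notin K$.

The set $U=[x'',z_1]+\operatorname{int}_FB_F$ is open and convex in $F$, and $\|h(\cdot)\|_2>1$ on it. Thus $U\subseteq D_T$. Apply (iii), in the space $F$, to the indicator function of $F\cap K$ and the pair $(x'',0)$, and then use (vi). We obtain $z\in U\cap K$ and $n^*\in N_K(z)$ with $\langle n^*,z-x''\rangle<0$.

Since $x''$ is a convex combination of $x$ and points of $K$, it follows that $\langle n^*,z-x\rangle<0$. Then $\langle T(z)+\lambda n^*-x^*,z-x\rangle<0$ for large $\lambda$, a contradiction.

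*Step II: $h\in\ell_2$, and $y=-Gb$ for some $b\in\ell_1(\mathbb N^2)$.* Choose $z_0\in F\cap K$ with $\|h(z_0)\|_2>1$, and a closed ball $V\subseteq X$ centered at $z_0$ on which $\|h(\cdot)\|_2>1$. On $F\cap V$ we have $T=\Lambda$. Hence the function $g(z)=\langle\Lambda z,z-x\rangle$, which is convex and continuous on $F$, is bounded below on $F\cap K\cap V$.

By (vi), there is $(b,h^*,u^*)\in X^*$ such that $g-(b,h^*,u^*)$ is bounded below on $F$. Evaluating at $(-Ga,ra,0)$ and using (3.1), we see that
$$\|ra\|_2^2-\langle a,y+Gb\rangle+\langle ra,\eta\rangle,\qquad\text{where }\eta=2rb-2h-h^*,$$
is bounded below in $a$. Taking $a\in\ker r$ gives $y=-Gb$. Next, since $r$ is onto $\ell_1$, we may take $ra=-\frac12(\eta_1,\dots,\eta_N,0,\dots)$. This shows that $\eta\in\ell_2$, and so $h\in\ell_2$.

*Step III: the function*
$$\Phi(z)=\langle\Lambda z-x^*,z-x\rangle+\langle m(z),h(z)-h\rangle$$
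*is nonnegative on $F\cap K$.* By Step II, $\Phi$ is well defined and continuous on $F$. It is nonnegative on $D_T\cap K$.

Let $z\in F\cap K$. If $h(z)=h(z_0)$, then $z\in D_T$. Otherwise put $z_t=z+t(z_0-z)$. Each $\xi_n(z_t)$ is a quadratic polynomial in $t$ with leading coefficient $-\alpha$, where $\alpha=\gamma(h(z_0)-h(z))>0$ does not depend on $n$. Factoring this polynomial over $\mathbb C$, we see that the set $\{t;\ |\xi_n(z_t)|<4^{-n}\}$ has measure at most $4\cdot2^{-n}\alpha^{-1/2}$.

By the Borel–Cantelli lemma, for almost every $t\in(0,1)$ only finitely many $\chi_n(z_t)$ are nonzero, so that $z_t\in D_T\cap K$. Letting $t\to0$ through such values gives $\Phi(z)\ge0$.

*Step IV: $x\in F$.* By $(*)$ and Steps I and II, there are $x_n=(y_n,ra_n,v_n)\in F\cap K$, with $y_n=-Ga_n$, converging to $x$ in $E$. By (3.1),
$$\langle a_n,y_n-y\rangle=-\|ra_n-rb\|_2^2+\langle b,y_n-y\rangle\longrightarrow-\|h-rb\|_2^2 .$$
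All the other terms of $\Phi(x_n)$ tend to $0$. Step III gives $h=rb$, so $x\in F$.

*Step V: $x^*\in(T+N_K)(x)$.* For $z\in F\cap K$, divide the inequality $\Phi(x+t(z-x))\ge0$ by $t>0$ and let $t\to0$. We find that the functional
$$v\mapsto\langle x^*-\Lambda x,v\rangle-\langle m(x),h(v)\rangle$$
on $F$ is normal to $F\cap K$ at $x$. By (vi) it is the restriction of some $n^*\in N_K(x)$. Since $F$ is dense in $E$,
$$(0,m(x),0)=x^*-\Lambda x-n^*\in X^*.$$
Hence $m(x)\in\ell_1$, $x\in D_T$, and $x^*=T(x)+n^*$. □

**Theorem 3.2.** *On $c_0$ there exist a $\mathcal C_1$-regular maximal monotone operator $T$ and a proper lower semicontinuous convex function $f$ such that $D_T-D_{\partial f}=c_0$, but $T+\partial f$ is not maximal monotone.*

**Proof.** Take $X$ and $T$ as above, and put
$$f(z)=\sum_n\max\{u_n,\ 2^{1-n}\gamma(h)-u_n\}=\gamma(h)+\sum_n2^{-n}|\xi_n(z)|.$$
The terms of the first series are nonnegative, continuous and convex. Thus $f$ is lower semicontinuous and convex, $f(0)=0$, and $0\in\partial f(0)$.

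If $\xi_n(z)=0$ for all $n$, then $f$ agrees at $z$ with its continuous convex minorant $\gamma(h(\cdot))$, so $z\in D_{\partial f}$. Hence the first two components of a point of $D_{\partial f}$ can be prescribed arbitrarily. For a fixed $a$ with $\|ra\|_2\ge1$, the point $(-Ga,ra,u)$ belongs to $D_T$ for every $u\in c_0$. Therefore $D_T-D_{\partial f}=X$.

Now let $z\in D_T\cap D_{\partial f}$ and $s^*=(y^*,h^*,u^*)\in\partial f(z)$. Whenever $\xi_n(z)\neq0$ we have $|u_n^*|=1$. Since $u^*\in\ell_1$, it follows that $\xi_n(z)=0$ for large $n$, so $\chi_n(z)=(1-\|h(z)\|_2)_+$ for large $n$. As $\sum_n\chi_n(z)<\infty$, we conclude that $\|h(z)\|_2\ge1$. Thus $z\neq0$, $T(z)=\Lambda z$, and
$$\langle T(z)+s^*,z\rangle\ge\langle\Lambda z,z\rangle\ge0.$$
So $(0,0)$ is monotonically related to $T+\partial f$, although $0\notin D_T\cap D_{\partial f}$. □

Since subdifferentials are $\mathcal C_1$-regular, we obtain the following.

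**Corollary 3.3.** *On $c_0$, the sum of two $\mathcal C_1$-regular operators satisfying (1.1) need not be maximal monotone.*
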